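# The Worst-Case Efficiency of the Generalized Levene's Scale Test in Outbred Pedigrees, With and Without Genotype Uncertainty

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how far any test can improve on the generalized Levene's scale ($gS$) test of Soave and Sun in family data. We consider a Gaussian additive polygenic trait, additive genotype coding and local scale alternatives, with $gS$ using the correct stage 2 covariance. When genotypes are known, the largest sample size ratio between $gS$ and the optimal test, over all outbred pedigrees, all choices of sampled members and all heritabilities, is exactly
$$3\pi+6-3\sqrt{15}-3\arcsin(1/4)=3.047\ldots.$$
When genotypes are measured independently, with squared correlation $r^2$ between dosage and genotype, the largest ratio lies between $3.047/r^2$ and $10.5/r^2$. For unrelated individuals with calibrated dosages it is $\pi-2$ for every $r$. Sample correlation and group uncertainty thus each cost a bounded factor, but their joint cost is unbounded. For randomly missing genotypes, we show that no transformation of the individual residuals, weighting or imputation removes the loss of order $1/r^2$.

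**Key words:** Asymptotic relative efficiency; Genotype uncertainty; Heteroscedasticity; Pedigree; Scale test.

## 1. Introduction

A genetic variant may change the variance of a trait as well as its mean. Levene's test detects such an effect by regressing absolute residuals on genotype (Levene, 1960; Brown and Forsythe, 1974). Soave and Sun (2017) extended it to related individuals and uncertain genotypes. Their $gS$ test takes residuals from a least absolute deviation (LAD) fit in stage 1, and applies generalized least squares (GLS) to the absolute residuals in stage 2. In their cystic fibrosis study, adding siblings strengthened the location test but not $gS$. This raises the question of how much information in a family $gS$ leaves unused.

For independent Gaussian observations the answer is classical. Absolute residuals need $\pi-2\approx1.14$ times the sample size of the likelihood method (Fisher, 1920; Davidian and Carroll, 1987). For correlated observations, Styan (1973) compared sample variances with maximum likelihood through Hadamard products of the correlation matrix.

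In genetics, Visscher and Posthuma (2010) calculated power for unrelated individuals and identical twins. Cao, Maxwell and Wei (2015) proposed a family-based likelihood ratio test, and Conley et al. (2018) proposed a test based on dispersion within sibships. Liu et al. (2025) derived the local power of a likelihood ratio test for a backcross with unobserved genotypes. To our knowledge, no efficiency bound for a Levene-type test has been established uniformly over pedigrees.

In this paper, we find the exact bound for outbred pedigrees under a Gaussian polygenic model. With known genotypes, the efficiency of $gS$ is at least $0.3281\ldots$, and this constant is best possible. The pedigree may have any size, overlapping generations and unsampled members. We then show that under genotype uncertainty the worst-case efficiency has exact order $r^2$. Finally, we give a design with missing genotypes in which every two-stage test suffers a loss of that order. Proofs are in Appendices A–D.

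## 2. Methodology

We first describe the model and express the local power of each test through the relationship matrix. We then treat known genotypes, uncertain genotypes and general two-stage tests in turn.

### 2.1 Notation and Statistical Model

A pedigree is a finite set $V$ in which each member is a founder or has two parents. It is *outbred* if the two parents of each member have no common ancestor, counting individuals as their own ancestors. A *design* consists of an outbred pedigree, a set $S\subseteq V$ of $n\ge1$ sampled members, and a heritability $h\in(0,1]$.

Founders have independent $\mathcal N(0,1)$ polygenic values $a_j$. For any other member, $a_j$ is the parental average $\bar a_j$ plus an independent $\mathcal N(0,1/2)$ Mendelian term. Let $A_{ij}=\mathrm{Cov}(a_i,a_j)$, and let $A$ be this relationship matrix restricted to $S$. Put $\varepsilon_j=\sqrt h\,a_j+\sqrt{1-h}\,\zeta_j$, with independent standard normal $\zeta_j$. On $S$, the correlation matrix of $\varepsilon$ is
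$$R=hA+(1-h)I.$$

Genotypes $G_i\in\{0,1,2\}$ follow Mendelian transmission from independent founders in Hardy–Weinberg equilibrium. Let $g_i$ be $G_i$ standardized to mean 0 and variance 1. The trait is
$$y_i=\mu+\sigma\exp(\theta g_i)\,\varepsilon_i,\qquad i\in S, \tag{1}$$
and we test $H_0:\theta=0$. As in simulation model 2 of Soave and Sun, genotype rescales a correlated residual. Their sibling correlation of 0.5 corresponds to $h=1$.

For each $i\in S$ we observe genotype data $X_i$, such as three genotype probabilities. Given the genotypes, the $X_i$ are independent, with a law that depends only on $G_i$. Genotypes and genotype data are independent of $\varepsilon$. Let $x_i$ be the standardized dosage computed from $X_i$, and let $r=\mathrm{Corr}(x_i,g_i)>0$. Known genotypes correspond to $x_i=g_i$.

The usual formulas for covariances between relatives (Lynch and Walsh, 1998) give
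$$\mathrm{Cov}(g)=A,\qquad \mathrm{Cov}(x,g)=rA,\qquad \mathrm{Cov}(x_i,x_j)=r^2A_{ij}. \tag{2}$$
The last holds for $i\ne j$ who can share at most one allele identical by descent.

We observe $N$ independent families with the same design and let $N\to\infty$. A statistic has *efficacy* $e$ if, up to sign, it converges to $\mathcal N(t\sqrt e,1)$ under $\theta=t/\sqrt N$. The number of families needed for a given local power is proportional to $1/e$. We treat $R$, the allele frequency and the law of $X_i$ given $G_i$ as known.

### 2.2 Efficacy of the $gS$ Test and of the Optimal Test

Let $d_i=\sqrt{\pi/2}\,|\varepsilon_i|-1$. Its covariance matrix $D$ has entries $\gamma(R_{ij})$ (Nabeya, 1951), where
$$\gamma(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1=\frac{\rho^2}{2}+\frac{\rho^4}{24}+\cdots.$$
All coefficients in this series are nonnegative. We study $gS$ with dosage coding and with stage 2 covariance proportional to the true $D$.

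More generally, call a test *two-stage* if under $H_0$ its statistic equals
$$N^{-1/2}\sum_{\text{families}}\ \sum_{i\in S} w_i(X)\,\psi(\varepsilon_i)+o_p(1).$$
Here $\psi$ is any centred, square-integrable transformation. The square-integrable weights $w_i$ may use all the genotype data $X$ of the family, so any working covariance and any pedigree-based imputation are allowed.

Write $\circ$ for the entrywise product, and put
$$\hat g=E(g\mid X),\qquad s_i=\varepsilon_i(R^{-1}\varepsilon)_i-1,\qquad J=I+R\circ R^{-1}.$$
The matrix $J$ appears in Styan (1973). Chen and Abecasis (2007) used $\hat g$ for location tests. The following proposition is a standard local power calculation.

**Proposition 1.**

(a) Let $e_{opt}=E(\hat g^TJ\hat g)$. No test of asymptotic level $\alpha$ has limiting power above $\Phi(|t|\sqrt{e_{opt}}-z_\alpha)$ at $\theta=t/\sqrt N$, and a score test has efficacy $e_{opt}$. Moreover $e_{opt}\le\mathrm{tr}(AJ)$, with equality for known genotypes.

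(b) The efficacy of $gS$ is
$$e_{gS}=\frac{r^2\{\mathrm{tr}(AD^{-1})\}^2}{E(x^TD^{-1}x)}.$$
For known genotypes it equals $\mathrm{tr}(AD^{-1})$.

(c) Every two-stage test has efficacy at most $2E\{\hat g^T(R\circ R)^{-1}\hat g\}$.

The score statistic in (a) is
$$\frac{\sum_{\text{families}}\hat g^T\hat s}{\{\sum_{\text{families}}(\hat g^T\hat s)^2\}^{1/2}}, \tag{3}$$
where $\hat s$ is computed from standardized least squares residuals. Its null limit is standard normal for any $\varepsilon$ with mean zero, covariance $R$ and finite fourth moments. The benchmark therefore remains valid for skewed traits.

### 2.3 The Exact Bound for Known Genotypes

Define
$$c_h=\gamma(1)-2\gamma(h/4),\qquad C=6c_1=3\pi+6-3\sqrt{15}-3\arcsin(1/4).$$

**Theorem 1.** Suppose that genotypes are known.

(a) Every design has $e_{opt}\le(2+h)\,n$.

(b) Every design has $e_{gS}\ge n/(2c_h)$. For each $h$, the constant is best possible.

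(c) The supremum of $e_{opt}/e_{gS}$ over all designs is $C=3.047\ldots$.

The supremum is approached by the *factorial pedigree* (Comstock and Robinson, 1948). It has $L$ unrelated fathers, $L$ unrelated mothers, and one child from each of the $L^2$ pairs. We take $h=1$, sample everyone, and let $L\to\infty$.

### 2.4 Sample Correlation Combined with Group Uncertainty

Suppose that individuals are unrelated and the dosage is calibrated, meaning that $x_i$ is proportional to $E(g_i\mid X_i)$. Proposition 1 then gives $e_{opt}=2r^2n$ and $e_{gS}=r^2n/\gamma(1)$. Uncertainty affects both tests equally, and their ratio remains $\pi-2$. In families this is no longer true.

**Theorem 2.** For every allele frequency and every law of the genotype data with $r>0$,
$$\frac{C}{r^2}\ \le\ \sup_{\text{designs}}\frac{e_{opt}}{e_{gS}}\ \le\ \frac{10.5}{r^2}.$$

To see why, consider a parent with many children. The children's noisy genotypes reveal the parent's genotype, and their spread reveals the scale of the sibship. Their average absolute residual, however, is also affected by the parent's polygenic value, which does not average out. GLS must therefore discount comparisons between sibships, which are the comparisons least affected by genotype error.

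### 2.5 A Lower Bound for All Two-Stage Tests

One might try to repair $gS$ by squaring the residuals or by imputing genotypes from relatives. The next result limits all such repairs.

**Theorem 3.** Suppose that each genotype is observed independently with probability $r^2\in(0,1]$ and is otherwise missing. Take $h=1$ and sample only the children of the factorial pedigree. If $e_{two}$ is the supremum of the efficacies of all two-stage tests, then
$$\liminf_{L\to\infty}\frac{e_{opt}}{e_{two}}\ \ge\ \frac{35+42r^2}{32r^2}.$$

Here $r$ agrees with its earlier definition when missing dosages are set to the population mean. With no missing genotypes, the bound is $77/32>2.4$.

## 3. Numerical Illustration

The extremal pedigrees are very large, but the loss is visible in ordinary sibships. Consider $n$ full siblings with $h=1$. The matrices $A$, $D$ and $J$ have eigenvalues
$$\frac{n+1}{2},\qquad \gamma(1)+(n-1)\gamma(1/2),\qquad 2$$
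on the constant vector, and
$$\frac12,\qquad \gamma(1)-\gamma(1/2),\qquad \frac{3n+2}{n+1}$$
on contrasts. Proposition 1 then gives Table 1.

**Table 1.** The sample size ratio $e_{opt}/e_{gS}$ for sibships.

| Sibship size | 1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Known genotypes | 1.14 | 1.32 | 1.53 | 1.80 | 2.21 |
| $r^2=0.3$ (lower bound) | 1.14 | 1.56 | 2.23 | 3.49 | 6.34 |

The second row replaces $\hat g$ by the best linear predictor from the dosages. It assumes that $E(x_i\mid G_i)$ is linear in $G_i$, so that the last formula in (2) also holds for full siblings. The Dirichlet error model of Soave and Sun has this property. Their 30% uncertainty level gives $r^2\approx0.29$ at minor allele frequency 0.2.

## 4. Discussion

With accurate genotypes, Theorem 1 limits what any successor to $gS$ can achieve under model (1). In no outbred design can it reduce the required sample by more than 67.2%, and for sib-pairs with correlation 0.5 the possible saving is about 24%. With poor genotypes and large families, the possible gain is unbounded. Theorem 3 shows that obtaining it can require leaving the two-stage class, as (3) does through products of relatives' residuals.

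Some restriction on the relationships is necessary. For $n$ genetically identical individuals and $h<1$, the formulas of Proposition 1 give the ratio $2\{\gamma(1)+(n-1)\gamma(h)\}$, which is unbounded in $n$.

The efficiency results concern Gaussian traits and local alternatives that rescale the whole residual. They do not cover variants that also change the correlations between relatives, or a misspecified stage 2 covariance. Theorem 2 determines the order in $r^2$, but we have not determined its exact constant for $r<1$.

## Appendix A: Proof of Proposition 1

(a) With genotypes observed, model (1) is differentiable in quadratic mean, with score $g^Ts$ at $\theta=0$. The same holds for the observed data $(X,y)$, with score $E(g^Ts\mid X,y)=\hat g^Ts$. The Gaussian fourth moment formula gives
$$\mathrm{Cov}(s_i,s_j)=\delta_{ij}+R_{ij}(R^{-1})_{ij}=J_{ij}.$$
The Fisher information is therefore $e_{opt}$. It is at most $\mathrm{tr}(AJ)$ because $\mathrm{Cov}(\hat g)\preceq A$. The power bound is the usual envelope for such models (van der Vaart, 1998, Theorem 15.4).

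By Le Cam's third lemma, a standardized sum of centred family contributions $\phi$ has efficacy
$$\mathrm{Cov}(\phi,\hat g^Ts)^2/\mathrm{Var}(\phi). \tag{4}$$

The numerator of (3) is quadratic in the $O_p(N^{-1/2})$ error of the regression coefficients. Its linear coefficient is a sum of mean-zero terms, because $E\varepsilon=0$. Its coefficient of $\hat\sigma^{-2}$ is $O_p(N^{1/2})$, because $E\hat g=0$. Estimation thus changes the numerator by $o_p(N^{1/2})$. Only the stated moment conditions are used here, so the null limit follows. Under normality, (4) gives efficacy $e_{opt}$.

(b) Under $H_0$, the contribution $x^TD^{-1}|\text{residuals}|$ is Lipschitz in the stage 1 coefficients. Its expectation has zero derivative at their true value, because the errors have median zero. Stochastic equicontinuity (van der Vaart, 1998, Example 19.7 and Lemma 19.24) makes the effect of the root-$N$ consistent LAD fit negligible, as in Soave and Sun. Since $Ex=0$, the stage 2 intercept only centres the absolute residuals. Thus $\phi=x^TD^{-1}d$, with variance $E(x^TD^{-1}x)$.

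Gaussian conditioning gives
$$E(s_j\mid\varepsilon_i)=\delta_{ij}(\varepsilon_i^2-1). \tag{5}$$
Hence $\mathrm{Cov}(d,s)=I$, and $\mathrm{Cov}(\phi,\hat g^Ts)=E(x^TD^{-1}g)=r\,\mathrm{tr}(AD^{-1})$. Now apply (4).

(c) Let $b=E\{\psi(\varepsilon_i)(\varepsilon_i^2-1)\}$. By (5), the covariance in (4) is $bE(w^T\hat g)$. Keeping only the second Hermite component of $\psi$ gives $\mathrm{Cov}\{\psi(\varepsilon)\}\succeq(b^2/2)\,R\circ R$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Upper Bounds on the Information in a Pedigree

For random variables, write $\langle Y,Y'\rangle=E(YY')$ and $\|Y\|^2=E(Y^2)$. By adding unsampled founders, we may assume that every sampled member has two parents. Let $\mathrm{pa}(j)$ be the set of parents of $j$.

In an outbred pedigree there is at most one line of descent between any two members. In particular, nobody descends from a full or half sibling.

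Call $Q$ a *cut* above $j$ if it consists of proper ancestors of $j$, none descended from another. Let $k_q\ge1$ be the number of generations from $q\in Q$ to $j$. The ancestors of $j$ form a binary tree. Hence the members of $Q$ are mutually unrelated, $A_{jq}=2^{-k_q}$, and $\sum_Q2^{-k_q}\le1$. It follows that
$$\sum_Q4^{-k_q}\le\frac12,\qquad \sum_Q16^{-k_q}\le\frac18,\qquad \sum_Q(4^{-k_q}-8^{-k_q})\le\frac14. \tag{6}$$

Let $T$ be the $S\times V$ matrix with $T_{jp}=2^{-k}$ if $p$ is an ancestor $k\ge0$ generations above $j$, and $T_{jp}=0$ otherwise. Expanding $a$ in founder values and Mendelian terms (Henderson, 1976) gives $A\succeq TT^T/2$.

For a random vector $z$ on $V$, put $\iota_j=z_j-\frac12\sum_{p\in\mathrm{pa}(j)}z_p$. Then $z_S=T\iota$, so
$$E(z_S^TA^{-1}z_S)\le2\sum_{j\in V}\|\iota_j\|^2. \tag{7}$$
If $z$ is specified only on a set $B$, we *extend* it by requiring $\iota_j=0$ outside $B$. For $j\in B$ this gives
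$$\iota_j=z_j-\sum_{q\in Q_B(j)}2^{-k_q}z_q,$$
where the cut $Q_B(j)$ consists of the first members of $B$ met on the lines of ancestry above $j$.

**Lemma 1.** Every design satisfies $\mathrm{tr}(A^{-1})\le3n$ and $\mathrm{tr}\{(A\circ A)A^{-1}\}\le2n$.

*Proof.* Extend a vector of independent standard normals from $S$. By (6), $\|\iota_j\|^2\le3/2$ on $S$, so (7) gives the first inequality.

For the second, let $a'$ be an independent copy of $a$ and put $u_j=a_ja_j'$. Then $\langle u_i,u_j\rangle=A_{ij}^2$. It suffices to construct $z$ with $z_S=u_S$ and $\sum_j\|\iota_j\|^2\le n$.

For a nonfounder $j$, let $\xi_j=u_j-\bar a_j\bar a_j'$. It has mean zero given all founder values and all Mendelian terms other than those of $j$. Hence the $\xi_j$ are mutually orthogonal, and $\xi_j\perp u_i$ unless $j$ is an ancestor of $i$. Also $\|\xi_j\|^2=\langle\xi_j,u_j\rangle=3/4$.

For a cut $Q$ above $p$ and coefficients $\lambda_q\in[0,1]$, (6) gives
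$$\Big\|\frac{u_p}2-\sum_Q\lambda_q2^{-k_q}u_q\Big\|^2=\frac14+\sum_Q(\lambda_q^24^{-k_q}-\lambda_q8^{-k_q})\le\frac12. \tag{8}$$

Let $U$ be the set of unsampled members with a sampled child. For $p\in U$, let $\bar\xi_p$ be the average of $\xi$ over the sampled children of $p$. Define three vectors by extension:

- $z^{(1)}$ equals $u$ on $S$;
- $z^{(2)}$ equals $u$ on $S$ and $u/2$ on $U$;
- $z^{(3)}$ equals $0$ on $S$ and $\bar\xi$ on $U$.

Take $z=\frac23z^{(1)}+\frac13z^{(2)}+\frac15z^{(3)}$. Then $z_S=u_S$, and $\iota=0$ outside $S\cup U$.

For $j\in S$ with parents $p,p'$, we have
$$\iota_j=\Big(u_j-\frac{u_p+u_{p'}}4\Big)+b_p+b_{p'}-\frac1{10}\sum_{q\in\mathrm{pa}(j)\cap U}\bar\xi_q,$$
where $b_p=-u_p/4$ for $p\in S$ and $b_p=(u_p/2-z_p^{(1)})/3$ for $p\in U$. The first three terms are mutually orthogonal. The first has squared norm $7/8$, and $\|b_p\|^2\le1/16$ by (8). Their sum therefore has squared norm at most 1.

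This sum has inner product $3/4$ with $\xi_j$, and is orthogonal to $\xi_i$ for each sibling $i$ of $j$. Expanding the squares, and using $\|Y+Y'\|^2\le2\|Y\|^2+2\|Y'\|^2$ for the last term, we obtain
$$\sum_{j\in S}\|\iota_j\|^2\le n+\frac34\Big(-\frac2{10}+\frac2{100}\Big)|U|=n-0.135\,|U|.$$

For $p\in U$, let $Q=Q_{S\cup U}(p)$. With $\lambda_q\in\{1/2,1\}$,
$$\iota_p=\frac13\Big(\frac{u_p}2-\sum_Q\lambda_q2^{-k_q}u_q\Big)+\frac15\bar\xi_p-\frac15\sum_{Q\cap U}2^{-k_q}\bar\xi_q.$$
If $q\in Q\cap U$, the child of $q$ on the unique line to $p$ is unsampled. So no sampled child of $q$ is an ancestor of $p$. Also $p$ and $q$ have no common child, because they are related. The three displayed terms are therefore orthogonal, and
$$\|\iota_p\|^2\le\frac1{18}+\frac3{100}+\frac3{100}<0.135.$$
Thus $\sum_j\|\iota_j\|^2\le n$. ∎

**Proof of Theorem 1(a).** Since $A\circ R=hA\circ A+(1-h)I$,
$$\mathrm{tr}(AJ)=n+h\,\mathrm{tr}\{(A\circ A)R^{-1}\}+(1-h)\,\mathrm{tr}(R^{-1}).$$
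For $h=1$, apply Lemma 1. For $h<1$ and any $\lambda$,
$$R^{-1}\preceq\frac{\lambda^2}{h}A^{-1}+\frac{(1-\lambda)^2}{1-h}I.$$
Apply Lemma 1 and minimize over $\lambda$ separately in the two traces. This gives
$$\frac{\mathrm{tr}(AJ)}n\le1+\frac{2h}{2-h}+\frac{3(1-h)}{3-2h}=2+h-\frac{2h(1-h)^2}{(2-h)(3-2h)}\le2+h.\qquad∎$$

**Lemma 2.** Every design satisfies $E(x^TD^{-1}x)\le3n$.

*Proof.* Put $\xi_p=u_p$ for founders. Then $\langle u_j,\xi_p\rangle=T_{jp}^2\|\xi_p\|^2$ for all $p$, and Bessel's inequality gives
$$A\circ A\succeq\tfrac34(T\circ T)(T\circ T)^T.$$
The matrix $T\circ T$ is $T$ with the parental coefficient $1/2$ replaced by $1/4$. The argument for (7) therefore gives
$$E\{x^T(A\circ A)^{-1}x\}\le\frac43\sum_{j\in S}\Big\|x_j-\sum_{Q_S(j)}4^{-k_q}x_q\Big\|^2\le\frac43\cdot\frac98\,n=\frac{3n}2,$$
by (2) and (6).

The series for $\gamma$ and the Schur product theorem give $2D\succeq R\circ R=h^2A\circ A+(1-h^2)I$. By convexity of the matrix inverse, $D^{-1}\preceq2h^2(A\circ A)^{-1}+2(1-h^2)I$. The lemma follows. ∎

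## Appendix C: The Lower Bound on the Efficacy of $gS$

We prove the inequality in Theorem 1(b). Removing both parents' contributions from an absolute residual leaves variance $c_h$. The proof shows that the information associated with each parent pays for removing that parent's contribution.

### C.1 Preliminaries

Write
$$\Gamma=\gamma(1),\quad \nu=\gamma(h/2),\quad \kappa=\gamma(h/4),\quad c=\Gamma-2\kappa,\quad \beta=\nu/\Gamma,\quad \kappa'=\kappa-\beta\nu.$$
Numerically, $0.570<\Gamma<0.571$, $\nu\le0.128$, $\kappa\le0.0315$ and $\beta\le0.225$. On $(0,1/2]$, the function $2\gamma(\rho)/\rho^2$ increases and lies in $[1,1.025]$. Hence
$$4\kappa\le\nu\le4.1\kappa,\qquad 0<\kappa'\le\kappa-28\kappa^2,\qquad \gamma(\rho/2)\ge\beta\gamma(\rho)\quad(0\le\rho\le1/2). \tag{9}$$

Let $f_p=E(d_j\mid a_p)$ for a child $j$ of $p$. The Hermite expansion of $d_j$ gives, including when $p=q$,
$$\langle f_p,f_q\rangle=\gamma(hA_{pq}/4),\qquad \langle f_p,d_q\rangle=\gamma(hA_{pq}/2).$$
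In particular, $f_p-\beta d_p$ is orthogonal to $d_p$ and has squared norm $\kappa'$.

For $j$ with parents $p,p'$, put $\eta_j=d_j-f_p-f_{p'}$. Fix $p$, and consider two collections of variables: the values $(a,\varepsilon)$ of $p$ and its ancestors, and those of all mates of $p$. Outbreeding makes the two collections independent. The conditional mean of $d_j$ is $f_p$ given the first and $f_{p'}$ given the second. Thus $\eta_j$ is orthogonal to every function of either collection, and $\|\eta_j\|^2=c$.

Let $i\ne j$ be children of $p$, with other parents $q,q'$, and let $\rho=A_{qq'}\in[0,1]$. Then
$$\langle\eta_i,\eta_j\rangle=\gamma\{h(1+\rho)/4\}-\gamma(h/4)-\gamma(h\rho/4)\ge2\langle f_q,f_{q'}\rangle. \tag{10}$$
The inequality holds term by term, since $(1+\rho)^{2k}\ge1+3\rho^{2k}$ for $k\ge1$.

### C.2 Reduction to an Inequality for Each Parent

We first thin the sample. Visit its members with children before parents. Delete $p$ if it has a retained child and the average $M_p$ of $d$ over its retained children satisfies
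$$\|M_p\|^2\le\kappa+5\kappa'. \tag{11}$$
Let $S'$ be the retained set and $n'=|S'|$. For every $p\in V$, let $m_p$ be its number of children in $S'$. When $m_p\ge1$, let $M_p$ be their average of $d$.

Let $\tau_p$ be the linear combination of $\{d_i:i\in S'\}$ with $\langle\tau_p,d_i\rangle=T_{ip}$ for all $i\in S'$. Deleting coordinates cannot increase a quadratic form in an inverse covariance matrix. Since $A\succeq TT^T/2$, this gives
$$2\,\mathrm{tr}(AD^{-1})\ge\sum_{p\in V}\|\tau_p\|^2. \tag{12}$$

Set $z_j=d_j$ on $S'$. For $p\notin S'$, define recursively
$$z_p=\begin{cases}2f_p,&m_p\ge5,\\ 0,&1\le m_p\le4,\\ \frac12\sum_{q\in\mathrm{pa}(p)\setminus S'}z_q,&m_p=0.\end{cases}$$
In this appendix, put
$$\iota_j=z_j-\frac12\sum_{p\in\mathrm{pa}(j)\setminus S'}z_p-\beta\,1\{j\in S'\}\sum_{p\in\mathrm{pa}(j)\cap S'}d_p,\qquad \Lambda_j=c\tau_j-\iota_j.$$

For $p\notin S'$, $\tau_p$ is half the sum of $\tau_j$ over all children $j$ of $p$. For $p\in S'$, we have $\langle\tau_p,d_p\rangle=1$, and $\langle\tau_j,d_p\rangle=0$ for each child $j$. Consequently $\sum_j\langle\tau_j,\iota_j\rangle=n'$.

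For $j\in S'$ with parents $p,p'$, there is an orthogonal decomposition $\iota_j=\eta_j+b_p+b_{p'}$, where now
$$b_p=\begin{cases}f_p-\beta d_p,&p\in S',\\ f_p,&p\notin S',\ m_p\le4,\\ 0,&p\notin S',\ m_p\ge5.\end{cases}$$
Expanding $\sum_j\|\Lambda_j\|^2$ gives
$$c^2\sum_p\|\tau_p\|^2=cn'+\sum_p\|\Lambda_p\|^2-\sum_pm_p\|b_p\|^2-\sum_{p\notin S'}\|\iota_p\|^2. \tag{13}$$

We shall prove
$$\|\Lambda_p\|^2\ge m_p\|b_p\|^2+\|\iota_p\|^2+c\,1\{p\in S\setminus S'\}\qquad(p\notin S'), \tag{14}$$
$$\sum_{p\in S'}\|\Lambda_p\|^2\ge\kappa'\sum_{p\in S'}m_p. \tag{15}$$
Together these make (13) at least $cn$. Then (12) gives $\mathrm{tr}(AD^{-1})\ge n/(2c)$, as required.

### C.3 Parents Outside the Retained Sample: Proof of (14)

If $m_p=0$, then $\iota_p=0$ and $p$ was not deleted, so there is nothing to prove.

Let $m=m_p\ge1$. Then $\iota_p=z_p-2\sum_Q2^{-k_q}f_q$ for a possibly empty cut $Q$ above $p$. The $f_q$ are independent, and $\langle f_p,f_q\rangle\ge4^{-k_q}\kappa/2$. By (6),
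$$\|\iota_p\|^2\le2\kappa,\quad\langle\iota_p,f_p\rangle\le0\qquad\text{if }m\le4,$$
$$\|\iota_p\|^2\le5\kappa,\quad\langle\iota_p,f_p\rangle\le2\kappa\qquad\text{if }m\ge5.$$

We apply Cauchy–Schwarz to $\Lambda_p$ and $M_p$. By Section C.1, and because sibling covariances lie in $[0,\nu]$,
$$\langle\Lambda_p,M_p\rangle=\frac c2-\langle\iota_p,f_p\rangle,\qquad \frac\Gamma m\le\|M_p\|^2\le0.128+\frac{0.443}m.$$
For a deleted $p$, (9) and (11) give $\|M_p\|^2\le6\kappa-140\kappa^2\le9/140$, which forces $m\ge5$. There are therefore three cases.

*Case 1: $m\le4$.* Here $c^2/4\ge0.064$. Checking $m=1,2,3,4$ gives
$$\|\Lambda_p\|^2\ge\frac{0.064\,m}{0.443+0.128\,m}\ge0.0315(m+2)\ge(m+2)\kappa.$$

*Case 2: $m\ge5$ and $p$ was not deleted.* Here $\langle\Lambda_p,M_p\rangle\ge0.285-3\kappa\ge0.19$. Hence $\|\Lambda_p\|^2\ge0.19^2/0.217>5\kappa$.

*Case 3: $p$ was deleted.* Here
$$\|\Lambda_p\|^2\ge\frac{(0.285-3\kappa)^2}{6\kappa-140\kappa^2}\ge0.571+3\kappa\ge5\kappa+c.$$
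The middle inequality is equivalent to
$$P(\kappa)=0.081225-5.136\kappa+70.94\kappa^2+420\kappa^3\ge0.$$
This polynomial is convex on $[0,\infty)$, with $P(0.029)>0.002$ and $0<P'(0.029)<0.04$. Its tangent at $0.029$ is therefore positive on $[0,\infty)$. This proves (14). ∎

### C.4 Parents in the Retained Sample: Proof of (15)

Fix $p\in S'$ with $m=m_p\ge1$. Let $\bar\eta$ and $\bar\Lambda$ be averages over its retained children. Let $\bar f$ and $\bar b$ be the corresponding averages over their other parents, counted once per child.

Put $\tilde M=M_p-\beta d_p=b_p+\bar\eta+\bar f$. These three terms are orthogonal. Since (11) fails for $p$,
$$v:=\|\tilde M\|^2=\kappa'+\|\bar\eta\|^2+\|\bar f\|^2=\|M_p\|^2-\kappa+\kappa'>6\kappa'.$$

*The parent's term.* We have $\langle\tau_p,\tilde M\rangle=1/2-\beta$ and $\langle\iota_p,\tilde M\rangle=\langle\iota_p,b_p\rangle$. The variable $\iota_p$ is $d_p$ minus one of $\beta d_q$, $f_q$ or $0$ for each parent $q$ of $p$. By (9),
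$$\langle d_p,b_p\rangle=0,\qquad\langle d_q,b_p\rangle=\kappa'>0,\qquad\langle f_q,b_p\rangle=\gamma(h/8)-\beta\gamma(h/4)\ge0.$$
Thus $\langle\iota_p,b_p\rangle\le0$, and $\langle\Lambda_p,\tilde M\rangle\ge c(1/2-\beta)\ge0.285-5.1\kappa>0$.

The quadratic
$$(0.285-5.1\kappa)^2-3.05(\kappa-28\kappa^2)=0.081225-5.957\kappa+111.41\kappa^2$$
has negative discriminant, so it is positive. Since $3.05>16\Gamma/3$, Cauchy–Schwarz and (9) give
$$\|\Lambda_p\|^2\ge\frac{16\Gamma\kappa'}{3v}. \tag{16}$$

*The children's terms.* Nobody descends from a sibling, so $\langle\tau_j,\tilde M\rangle=1/m$ for each retained child $j$. By (9), $\langle\bar b,\bar f\rangle\ge0$. By (10), $\|\bar\eta\|^2\ge2\|\bar f\|^2+(c-2\kappa)/m$, which implies
$$3\|\bar\eta\|^2\ge2(v-\kappa')+(c-2\kappa)/m.$$
Using $c+\kappa\le\Gamma$, we find
$$-\langle\bar\Lambda,\tilde M\rangle\ge\kappa'+\|\bar\eta\|^2-\frac cm\ge\frac23\,\omega,\qquad\text{where }\omega=v+\frac{\kappa'}2-\frac\Gamma m.$$

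Let $\lambda=6\kappa'/v\in(0,1)$ and $\omega_+=\max(\omega,0)$. Then
$$\frac{\omega_+^2}v\ge2\lambda\omega-\lambda^2v=(12-5\lambda)\kappa'-\frac{12\Gamma\kappa'}{mv}\ge7\kappa'-\frac{12\Gamma\kappa'}{mv}.$$
Summing over the retained children $j$ of $p$,
$$\sum_j\|\Lambda_j\|^2\ge m\|\bar\Lambda\|^2\ge\frac{4m\,\omega_+^2}{9v}\ge3m\kappa'-\frac{16\Gamma\kappa'}{3v}. \tag{17}$$

Adding (16) and (17) gives $\|\Lambda_p\|^2+\sum_j\|\Lambda_j\|^2\ge3m_p\kappa'$. Now sum over $p\in S'$. Each retained member appears at most three times, once as a parent and twice as a child. This proves (15), and with it the inequality in Theorem 1(b). ∎

## Appendix D: The Factorial Pedigree and Sharpness

Sample the children of the factorial pedigree, with or without all their parents. Let $H$ be the space of vectors supported on the $L\times L$ array of children and having zero row and column sums. It has dimension $(L-1)^2$, and $H^\perp$ has dimension $O(L)$. The matrices $A$, $D$ and $A\circ A$ act on $H$ as multiplication by $1/2$, $c$ and $7/8$, respectively. Constants in $O(\cdot)$ may depend on $h$ and $r$.

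For a weight vector $w$, let $W_p$ be the total weight of the children of $p$. Put $w_p=0$ if $p$ is unsampled. With $j$ ranging over children and $p$ over parents, Section C.1 gives
$$w^TAw=\frac12\sum_jw_j^2+\sum_p(w_p+W_p/2)^2,$$
$$w^TDw=c\sum_jw_j^2+\sum_p\{\Gamma(w_p+\beta W_p)^2+\kappa'W_p^2\}.$$
Since $\kappa'>0$, the ratio of the first form to the second is bounded uniformly in $L$. Splitting traces over $H$ and $H^\perp$ yields
$$\mathrm{tr}(AD^{-1})=\frac{L^2}{2c}+O(L),\qquad\mathrm{tr}(D^{-1})\ge\frac{(L-1)^2}c. \tag{18}$$

**Completion of the proof of Theorem 1.** Equation (18) shows that the constant in (b) is best possible.

Parts (a) and (b) give $e_{opt}/e_{gS}\le2(2+h)c_h$. This bound increases in $h$, because
$$\frac{d}{dh}\{(2+h)c_h\}=c_h-\frac{2+h}2\arcsin(h/4)\ge0.507-0.380>0.$$
It is therefore at most $6c_1=C$.

For the reverse inequality, take $h=1$ and sample everyone. The identity
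$$a^TA^{-1}a=\sum_pa_p^2+2\sum_j(a_j-\bar a_j)^2$$
gives
$$J_{jj}=3,\qquad J_{pp}=2+L/2,\qquad J_{pj}=J_{jp}=-1/2\quad\text{for }p\in\mathrm{pa}(j), \tag{19}$$
with all other entries zero. Hence $\mathrm{tr}(AJ)=3L^2+4L$. By (18), the ratio tends to $C$. ∎

**Proof of Theorem 2.** Proposition 1, Lemma 2 and Theorem 1 give, for every design,
$$\frac{e_{opt}}{e_{gS}}\le\frac{\mathrm{tr}(AJ)}{\mathrm{tr}(AD^{-1})}\cdot\frac{3n}{r^2\,\mathrm{tr}(AD^{-1})}\le\frac{6\Gamma C}{r^2}<\frac{10.5}{r^2}.$$

For the lower bound, use the fully sampled factorial pedigree with $h=1$. No two members can share two alleles identical by descent, so $\mathrm{Cov}(x)=r^2A+(1-r^2)I$. Proposition 1(b) and (18) give
$$e_{gS}\le\frac{r^2L^2}{2c_1(2-r^2)}+O(L). \tag{20}$$

The best linear predictor of $g$ from $x$ has error covariance
$$K=(1-r^2)A\{r^2A+(1-r^2)I\}^{-1}.$$
Since $\mathrm{Cov}(\hat g)\succeq A-K$, we have $e_{opt}\ge\mathrm{tr}(AJ)-\mathrm{tr}(KJ)$.

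The matrix $K$ has eigenvalue $(1-r^2)/(2-r^2)$ on $H$, and all its eigenvalues are at most $1/r^2$. Predicting a parent's $g_p$ by $2/r$ times the mean of $x$ over its children has mean squared error $O(1/L)$, by (2). Thus $K_{pp}=O(1/L)$, and $|K_{pj}|\le(K_{pp}K_{jj})^{1/2}=O(L^{-1/2})$. From (19),
$$e_{opt}\ge3L^2-\frac{3(1-r^2)}{2-r^2}L^2-O(L^{3/2})=\frac{3L^2}{2-r^2}-O(L^{3/2}).$$
Dividing by (20) and letting $L\to\infty$ gives the lower bound $6c_1/r^2=C/r^2$. ∎

**Proof of Theorem 3.** Only the children are sampled, and $R=A$. Let $g^*$ be the conditional mean of $g$ given $X$ and all parental genotypes. Thus $g_j^*=g_j$ if $j$ is genotyped, and $g_j^*$ is the parental average otherwise. It follows that
$$\mathrm{Cov}(\hat g)\preceq\mathrm{Cov}(g^*)=A-\frac{1-r^2}2I.$$
Each parent's genotype can be predicted from its children with mean squared error $O(1/L)$, as above. Hence
$$\mathrm{tr}\{\mathrm{Cov}(g^*)-\mathrm{Cov}(\hat g)\}=\sum_j\|g_j^*-\hat g_j\|^2=O(L).$$

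Here $A\succeq I/2$, so the Schur product theorem gives $J\preceq3I$. Restricting the trace to $H$ gives
$$\mathrm{tr}(AJ)=L^2+\mathrm{tr}\{(A\circ A)A^{-1}\}\ge L^2+\tfrac74(L-1)^2.$$
Therefore
$$e_{opt}\ge\frac{11}4L^2-\frac{3(1-r^2)}2L^2-O(L)=\frac{5+6r^2}4L^2-O(L).$$

On $H$, the matrix $\mathrm{Cov}(g^*)$ has eigenvalue $r^2/2$. Also
$$w^T(A\circ A)w=\frac78\sum_jw_j^2+\frac1{16}\sum_pW_p^2,$$
so $\mathrm{Cov}(g^*)\preceq A\preceq4A\circ A$. The contribution of $H^\perp$ to the bound in Proposition 1(c) is thus $O(L)$, and
$$e_{two}\le2\,\mathrm{tr}\{\mathrm{Cov}(g^*)(A\circ A)^{-1}\}=\frac{8r^2}7L^2+O(L).$$
The ratio of the two bounds tends to $(35+42r^2)/(32r^2)$. ∎
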